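# Can Larger Models Generalize Worse? A Reversal on the XOR Detection Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brutzkus and Globerson used the XOR detection problem (XORD) to prove that a wide max-pooling network can need fewer examples than a narrow one. We show that the same problem, network and training algorithm also produce the opposite gap, and that this gap can be infinite. For hinge margin 8 and every large $K$, we construct a distribution with the following behavior on all sufficiently large samples. At each width between a constant and $K$, gradient descent reaches zero test error with probability $0.99$. At each width above a constant multiple of $K$, with probability $0.99$, the test error remains above $1/7$ however long training continues. On a second distribution both networks reach zero training loss. There the narrow network makes no test errors and the wide one has error of order $1/m$, the largest order possible with $m$ examples. Wide networks fail because their random initialization is too evenly balanced.

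## 1 Introduction

A common explanation for the benefit of width is that a wide network starts with more useful neurons. Brutzkus and Globerson [1] made this precise for XORD, a task in which a convolutional network must detect one of two binary patterns. On *diverse* training sets, where each example contains every pattern its label allows, networks of width $k\ge120$ recover the target with high probability. Networks with $k=2$ often do not. This gives a sample complexity gap in favor of the larger model.

It is natural to hope that diversity is only a technical assumption. XORD has four patterns, and a wide network starts with many detectors for each of them. One might expect some width to suffice for every distribution, or at least that further width does no harm beyond some threshold.

We show that both statements are false. The difficulty is that a moderately wide network already resembles a very wide one at initialization. To separate the two with high probability, training must fail near the typical initialization and succeed after a small fluctuation *in either direction*.

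Our construction uses an effect we call *masking*. A filter is masked when its response to an irrelevant pattern exceeds its response to the pattern it should detect. Max-pooling then hides the useful pattern from it whenever the two occur together. In our example, all detectors of one pattern become masked early in training. Whether they recover depends on the fraction $\rho$ of filters that initially lean towards that pattern. They recover when $\rho$ is slightly above or slightly below $1/2$, but not when it is very close to $1/2$. The law of large numbers puts wide networks in the last case.

We obtain two gaps. In Theorem 5.6, narrow networks learn perfectly and wide networks have infinite sample complexity. In Theorem 5.7, both reach global minima, as in [1], and the minima found by wide networks are worse. Proposition 5.8 shows that the second gap has optimal order in the sample size.

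## 2 Related Work

The closest work is [1], whose setting we keep. We borrow from it the idea of describing filters by counting the iterations in which each example has positive loss. It also observes that updates from a positive and a negative example can cancel, and that a missing detector leads to an error. Our distributions contain no diverse positive points, so our results are consistent with its theorems. A later paper [2] proves guarantees for wide max-pooling networks under layerwise training. Edelman et al. [3] study width as a source of lucky neurons for sparse parities.

Holzmüller and Steinwart [4] and Boursier and Flammarion [5] construct data on which very wide two-layer ReLU networks fail to reach a global minimum. Our result adds a guarantee that narrower networks succeed on the same data, which identifies width as the cause of failure. Xu and Du [6] show that extra neurons can slow convergence, although the loss still tends to zero. Chen et al. [7] design non-monotone risk curves for linear regression by revealing new input features. In our setting the input distribution is the same at every width. Masking is related to the gradient starvation studied by Pezeshki et al. [8].

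## 3 The XORD Problem

Let $p_1=(1,1)$, $p_2=(1,-1)$, $p_3=-p_1$ and $p_4=-p_2$. An input $x=(x_1,\dots,x_d)$ is a list of $d\ge3$ such patterns. Its label is $+1$ if it contains $p_1$ or $p_3$, and $-1$ otherwise.

**Neural Architecture:** With $\sigma(z)=\max\{z,0\}$, the network of width $k$ is
$$N(x)=\sum_{i=1}^k\Big[\max_j\sigma(w^{(i)}\cdot x_j)-\max_j\sigma(u^{(i)}\cdot x_j)\Big].$$
The output depends only on the set of patterns in $x$, so we identify a point with this set. For example, $[134]$ is a point containing exactly $p_1,p_3,p_4$, and $N[134]$ is its output.

**Learning Setup:** The two labels are equally likely. The training set consists of $m$ IID positive points $S_+$ and $m$ IID negative points $S_-$. The test error is the probability that $yN(x)\le0$.

**Training Algorithm:** We run gradient descent on
$$\frac1m\sum_{x\in S_+}\max\{\gamma-N(x),0\}+\frac1m\sum_{x\in S_-}\max\{1+N(x),0\}.$$
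As in [1, Theorem 6.3], the margin is $\gamma\ge8$ and the learning rate is $c_\eta/k$. The initial weights are IID $\mathcal N(0,\sigma_g^2)$ with $0<\sigma_g\le c_\eta/(16k^{3/2})$. A training point is *active* if its loss is positive. Only active points contribute to the gradient.

**Notations:** We give each filter $v$ the coordinates $a=k\,v\cdot p_1$ and $b=k\,v\cdot p_2$. Its *responses* to $p_1,p_2,p_3,p_4$ are $a,b,-a,-b$. In these coordinates, $N$ is an average over $w$-filters minus an average over $u$-filters.

Let $h=2c_\eta$, and let $f_A$ be the frequency of $[A]$ among training points with its label. One iteration adds up the following moves.

> For each active $[A]$ and each filter, take the filter's largest response to a pattern in $A$. If it is positive, move it by $hf_A$. The move is upward for a $w$-filter on a positive point or a $u$-filter on a negative point, and downward otherwise.

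Ties and zero responses have probability zero, since the possible total displacements form a countable set. We exclude them throughout. Iteration $t$ occurs at *time* $\tau=th$, and *rate* $r$ means a change of $rh$ per iteration. Coordinates move at rate at most 1, and outputs at rate at most 2.

For a $w$-filter, $a$ keeps its sign and $|a|$ never decreases. We say it has *type 1* if $a>0$ and *type 3* if $a<0$. Let $\rho$ be the fraction of $w$-filters of type 3, and put $s=1-\rho$. Then $k\rho\sim\mathrm{Bin}(k,1/2)$. A type 3 filter is *masked* if $b>-a$ and *exposed* if $-a>|b|$.

## 4 Warm up: A Race Between Two Patterns

This section is an informal calculation for $\gamma=8$. The proofs do not rely on it.

Suppose that $[1],[134],[12]$ have frequencies in the ratio $36:6:7$. The negative point $[4]$ makes the $u$-filters subtract 1 from every point containing $p_4$. Suppose also that the positive point $[234]$ and the negative point $[24]$ have almost equal frequencies. Their updates nearly cancel as long as all type 3 filters are masked.

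A type 3 filter takes part in a race. The point $[12]$ raises its response to $p_2$, and $[134]$ raises its response to $p_3$. The first response grows faster, so the filter becomes masked. However, $[12]$ is also fitted first, which stops that response at $B=8/(1+6s)$.

Let $A$ be the value the second response would reach by the time $[134]$ is fitted. Its formula depends on whether $[1]$ is fitted before $[134]$, and this order changes at $\rho=1/2$. One finds
$$A-B=\begin{cases}\dfrac{41(1-2\rho)}{7(1+6s)}&\rho\le1/2,\\[2mm]\dfrac{2\rho-1}{(1+6s)^2}&\rho\ge1/2.\end{cases}$$
Thus $p_3$ wins on both sides of $1/2$, and the race is tied at $1/2$. A slight increase in the frequency of $[12]$ creates a short interval around $1/2$ in which $p_3$ loses. In that interval the network cannot distinguish $[234]$ from $[24]$.

## 5 Theoretical Analysis

All constants, including those in $O(\cdot)$, depend only on $\gamma$. Fix $0<\varepsilon\le1/10$. Put $\Delta=c_1\varepsilon$ and $\xi=c_2\Delta$, where $c_1,c_2>0$ are sufficiently small constants. The constants in $O(\cdot)$ do not depend on $c_1$ or $c_2$. Define
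$$q_8=\frac{20}{69},\qquad q_\gamma=\frac1{2(\gamma-1)^2+2}\quad\text{for }\gamma>8.$$

The distribution $\mathcal D(q,p)$ has the following class-conditional laws.

- **Negative class.** The point $[24]$ has probability $q$, and $[4]$ has probability $1-q$.
- **Positive class.** The point $[234]$ has probability $q+3\xi$, and $[34]$ has probability $p$. The rest is divided among $[1],[134],[12]$ in the ratio
$$(\gamma-2):1:(1+\Delta)\frac{\gamma-1}{\gamma-2}.$$

We use only $\mathcal D(q_\gamma,0)$ and $\mathcal D(0,p)$ with $0<p\le\xi$.

Call a run *regular* if $h\le\xi$, every frequency is within $\xi$ of its probability, every initial coordinate has absolute value at most $h/1000$, and $|\rho-1/2|\le1/8$. Statements 5.1–5.5 concern regular runs. All proofs appear in the appendix.

**Lemma 5.1 (Early Masking).** *There is an iteration $t_0$, with $ht_0=O(\xi)$, at which every type 3 filter is masked, every type 1 filter has $b>0$ and $a>\max\{b,h\}$, and every $u$-filter has $b<a<0$.*

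Let $U$ be the average of $-b$ over the $u$-filters.

**Lemma 5.2 (Order of Fitting).**

1. *For $t\ge t_0$, every $u$-filter has $b<a<0$. Hence the $u$-filters contribute $0$ to $N[1]$ and $N[12]$, and $-U$ to points containing $p_4$. Moreover, $U\ge1-h$ for $\tau\ge5$.*
2. *There are $t_{12}\le t_1$, with $ht_{12}\ge7$ and $ht_1=O(1)$, such that $[12]$ is active exactly for $t<t_{12}$ and $[1]$ exactly for $t<t_1$. Type 1 filters have $a>b$ for $t_0\le t\le t_1$.*

Let $T_A(t)$ be $hf_A$ times the number of iterations in $[t_0,t)$ at which $[A]$ is active. Put $D=T_{234}-T_{24}$. Let $t_e\le\infty$ be the first iteration after $t_0$ at which some type 3 filter is not masked.

**Lemma 5.3 (Masked Dynamics).** *For $t_0\le t\le t_e$, we have $0\le D\le5\xi\tau$ and $U\le1+3h$. The increases since $t_0$ are:*

| Filter | Increase of $\lvert a\rvert$ | Increase of $b$ |
|---|---|---|
| type 1 | $T_1+T_{12}+T_{134}$ | $D$ |
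| type 3 | $T_{134}+T_{34}$ | $T_{12}+D$ |

*Furthermore, $t_{12}<t_e$, the point $[134]$ is active for all $t<t_{12}$, and*
$$B:=T_{12}(t_{12})=\frac{\gamma}{1+s(\gamma-2)/(1+\Delta)}+O(\xi).\tag{1}$$

### 5.1 Wide Network

In a wide network, $\rho$ is very close to $1/2$, and masking is permanent.

**Theorem 5.4 (Balanced Initialization).** *Suppose that $|\rho-1/2|\le\xi$ and $f_{34}=0$. Then $N[234]=N[24]$ for all $t\ge t_0$. If $q=0$, gradient descent reaches zero loss and misclassifies $[34]$.*

### 5.2 Narrow Network

In a narrower network, $\rho$ fluctuates enough for the masked filters to recover.

**Theorem 5.5 (Unbalanced Initialization).** *Suppose that $|\rho-1/2|\ge\varepsilon$. For either distribution, gradient descent reaches zero loss after finitely many iterations, and the resulting network has zero test error.*

### 5.3 A Reversed Sample Complexity Gap

Let $C$ be a sufficiently large constant. Given $0<\delta<1/2$ and $K\ge C/\delta^2$, take
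$$\varepsilon=\frac{\delta}{8\sqrt K},\qquad L=\Big\lceil\xi^{-2}\ln\frac{56}\delta\Big\rceil.$$
For fixed $\gamma$ and $\delta$, the number $L$ is at most a constant multiple of $K$. Assume that $0<c_\eta\le\xi/2$, which lies within the range $c_\eta\le1/410$ of [1]. Probabilities below are over the sample and the initialization.

**Theorem 5.6 (Infinite Gap).** *On $\mathcal D(q_\gamma,0)$, the following hold for every $m\ge L$.*

1. *For each $C/\delta^2\le k\le K$, with probability at least $1-\delta$, gradient descent reaches zero loss and zero test error.*
2. *For each $k\ge L$, with probability at least $1-\delta$, it never reaches zero loss, and its test error is at least $q_\gamma/2$ at every iteration $t\ge1/c_\eta$.*

For $\gamma=8$, the error in the second item is at least $10/69>1/7$. Define sample complexity, as usual, as the least sample size from which onward the required accuracy and confidence are achieved. At any accuracy below $q_\gamma/2$, it is at most $2L$ for the narrow networks and infinite for the wide ones.

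The reversal also occurs between global minima.

**Theorem 5.7 (Gap at Zero Training Loss).** *Let $M\ge L$ and consider $\mathcal D(0,\delta/(4M))$.*

1. *For each $C/\delta^2\le k\le K$ and $m\ge L$, with probability at least $1-\delta$, gradient descent reaches zero loss and zero test error.*
2. *For each $k\ge L$ and $L\le m\le M$, with probability at least $1-\delta$, it reaches zero loss and has test error $\delta/(8M)$.*

Since $L$ does not depend on $M$, the ratio of the two sample complexities can be arbitrarily large. At $m=M$ the errors differ by $\delta/(8m)$. This is optimal up to a factor depending only on $\delta$.

**Proposition 5.8.** *For any XORD distribution, with probability at least $1-\delta$, every network with zero training loss has test error at most $15\ln(15/\delta)/m$.*

## 6 Conclusions

The guarantee of [1] cannot be extended to all XORD distributions by raising its width threshold or its margin. Beyond any threshold, multiplying the width by a constant can turn reliable success into reliable failure.

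Our examples are tuned: the tolerance on the frequencies and the bound on $c_\eta$ shrink like $1/\sqrt K$. Also, zero test error refers to the given distribution and does not mean recovery of the target on every input. It remains open whether the reversal persists when the output layer is trained.

## Appendix A: Proofs of the Lemmas

In a regular run, the frequencies are within $O(\Delta)$ of the nominal values
$$(f_1,f_{134},f_{12})=\frac{1-q}{(\gamma-1)^2}\big((\gamma-2)^2,\ \gamma-2,\ \gamma-1\big),\qquad f_{234}=f_{24}=q.$$
Put $\theta=f_{234}-f_{24}$. Then $\xi\le\theta\le5\xi$ and $f_{34}\le2\xi$. For small $c_1,c_2$,
$$f_1>\tfrac12,\quad f_{24}<0.3,\quad f_4-f_{134}-f_{234}-f_{34}>\tfrac14,\quad f_{134}+f_{34}<f_{12}<\frac{1.6f_1}{\gamma}.\tag{2}$$
We also have
$$\frac{f_1}{f_{134}}=\gamma-2+O(\xi),\qquad\frac{f_1+f_{134}}{f_{12}}=\frac{\gamma-2}{1+\Delta}+O(\xi).\tag{3}$$
Every point in the support, except possibly $[34]$, appears in the sample.

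### A.1 Proof of Lemma 5.1

Since $|N|\le\xi+\tau$, all training points are active during the period considered.

For a type 1 filter, $a$ rises at rate above $1/2$. A negative $b$ rises at rate above $1/4$. A positive $b$ rises at a rate between $\theta$ and $f_{12}+\theta<1/4$. The required inequalities therefore hold after time $O(\xi)$.

A masked type 3 filter stays masked, since $a+b$ rises at rate $f_{12}+\theta-f_{134}-f_{34}>0$.

A $u$-filter always has $|a|\le h$, because $a$ is pushed towards zero by at most $h$. Once $b<0$, it falls at rate above $1/4$. After $O(1)$ more iterations $-b>h$, and from then on nothing pushes $a$ upward. The point $[1]$ then makes $a$ negative within two iterations.

It remains to show that, within time $O(\xi)$, each type 3 filter becomes masked and each $u$-filter reaches $b<0$.

**Case 1: $q=0$ or $\gamma>8$.** Here $(1-q)/(\gamma-1)^2>2q$. Hence
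$$\kappa=f_{12}-f_{24}-f_{134}-f_{234}-f_{34}$$
is bounded below by a positive constant. For a type 3 filter, $b$ rises at rate at least $f_{12}-f_{24}$, whatever its sign. So $a+b$ rises at rate at least $\kappa$, and the filter is masked after time $O(\xi)$.

For a $u$-filter, $a$ falls at rate above $1/2$ when positive and rises at rate below $1/2$ when negative. Since $|a|\le h$, it is negative for at least $\tau/2-O(\xi)$ of the first $\tau$ time units. While $b>0$, the coordinate $b$ falls at rate at least $\kappa$ when $a<0$, and at least $\theta$ when $a>0$. Thus $b<0$ after time $O(\xi)$.

**Case 2: $\gamma=8$ and $q=20/69$.** Measure coordinates in units of $h/69$. The nominal moves due to $[1],[134],[12],[234],[24],[4]$ are $36,6,7,20,20,49$. Over a bounded number of iterations, the true coordinates differ from those listed below by at most $0.069+O(\Delta)<1/4$.

A type 3 filter that is not initially masked follows one of these paths.

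| Initial state | Successive values of $(-a,b)$ |
|---|---|
| $b<a<0$ | $(0,43)$ |
| $a<b<0$ | $(26,69)$ |
| $0<b<-a$ | $(26,-13),\ (52,56)$ |

Each path ends in a masked state.

A $u$-filter with $b>0$ moves as follows.

| State | $a>b$ | $0<a<b$ | $0<-a<b$ | $-a>b$ |
|---|---|---|---|---|
| Move of $(a,b)$ | $(-49,0)$ | $(-42,-7)$ | $(6,-7)$ | $(26,13)$ |

If initially $b>|a|$, one step makes $b$ negative. Otherwise the first step leads to $(-49,0)$ or $(26,13)$. Unless $b$ is already negative, both continue through
$$(-23,13),\ (3,26),\ (-39,19),\ (-13,32),\ (-7,25),\ (-1,18),$$
$$(5,11),\ (-37,4),\ (-11,17),\ (-5,10),\ (1,3),\ (-41,-4).$$
Every comparison along this list has a margin of at least one unit. The true filter therefore makes the same choices and reaches $b<0$. ∎

### A.2 Proof of Lemma 5.2

*Part 1.* While all $u$-filters have $b<a<0$, only their responses to $p_4$ move, and these move equally. Each $-b$ is thus within $O(\xi)$ of $U$.

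If $U<1$, then $N[4]\ge-U>-1$, so $[4]$ is active. By (2), $U$ then rises at rate above $1/4$. If $U\ge1$, its next value is at least $1-h$. Both cases preserve $b<a<0$, and together they give $U\ge1-h$ for $\tau\ge5$.

*Part 2.* From $t_0$ on, $N[1]$ is nondecreasing, and it rises at rate at least $sf_1$ while $[1]$ is active. This gives $t_1$, with $ht_1=O(1)$.

Before $t_1$, a type 1 filter has $a$ rising at rate above $1/2$. A positive $b$ rises at rate below $1/2$, and a negative $b$ cannot jump above $h$. So $a>\max\{b,h\}$ persists up to $t_1$.

For type 3 filters, $\sigma(b)$ falls at rate at most $f_{24}$. Hence, before $t_1$, $N[12]$ rises at rate at least
$$sf_1-\rho f_{24}>\tfrac38\cdot\tfrac12-\tfrac58\cdot0.3=0.$$
From $t_1$ on, $N[12]\ge N[1]\ge\gamma$. This gives $t_{12}\le t_1$. Finally, $N[12]\le\xi+\tau$ implies $ht_{12}\ge7$. ∎

### A.3 Proof of Lemma 5.3

*The table and $D\ge0$.* We use induction on $t<t_e$. If both claims hold at $t$, then all $w$-filters have $b>0$. By Lemma 5.2, active points select the following patterns.

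- For type 1 filters, $[1],[12],[134]$ select $p_1$, and $[234],[24]$ select $p_2$.
- For type 3 filters, $[134],[34]$ select $p_3$, and $[12],[234],[24]$ select $p_2$.

No other point moves a $w$-filter. This proves the table at $t+1$.

Let $V$ be the average of $b$ over $w$-filters. At iteration $t$,
$$N[234]=N[24]=V-U,\qquad N[4]=-U,\qquad V=\rho T_{12}+D+O(\xi).\tag{4}$$
Since $T_1\le\gamma/s+h$ and $T_{12}\le(f_{12}/f_1)T_1$, (2) gives $\rho T_{12}<3$. The quantity $D$ can fall only when $[234]$ is inactive. In that case $V>8$, and so $D>3$. Thus $D\ge0$ persists.

*The bounds on $U$ and $D$.* First note that $U\le1+3h$ implies $N[24]>-1$. This is clear if $U<1$. If $U\ge1$, at least half a time unit has passed since $t_0$, so $V\ge\rho f_{12}/2>3h$. Therefore, as long as $U\le1+3h$, the point $[24]$ is active whenever it is in the sample, and $D\le\theta\tau\le5\xi\tau$.

Since $f_{234}>f_{24}$, the value $U$ can rise only if $[4]$ is active or $[234]$ is inactive. Let $t'<t_e$ be the first iteration at which $[234]$ is inactive. Up to $t'$, or throughout if there is no such iteration, we have $U\le1+h$. At $t'$ we have $3<D\le5\xi ht'$, so $t'>t_1$ for small $\xi$. In particular, $[12]$ is inactive from $t'$ on.

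We claim that for $t'\le t\le t_e$,
$$V\le\gamma+1+3h,\qquad V+U\le\gamma+2+4h,\qquad U\le1+3h.$$
These hold at $t'$, because $[234]$ was active one iteration earlier. Each step preserves them:

- $V$ rises only if $[234]$ is active. Then $V-U<\gamma$, so $V<\gamma+1+2h$ before the step.
- The effects of $[234]$ and $[24]$ on $V+U$ are zero. The sum therefore rises only if $[4]$ is active, and by at most $h$. Before such a step $U<1$, so $V+U<\gamma+2+3h$.
- $U$ rises only if $U<1$ or $V-U\ge\gamma$. In either case $U\le1+2h$ before the step.

*The value of $B$.* For $t_0\le t\le t_e$, the table gives
$$\begin{aligned}N[1]&=s(T_1+T_{12}+T_{134})+O(\xi),\\N[134]&=N[1]+\rho(T_{134}+T_{34})-U+O(\xi).\end{aligned}\tag{5}$$
Suppose that $t_0\le t<\min\{t_{12},t_e\}$. Each $w$-filter responds to $[12]$ at least as strongly as to $[134]$ or $[234]$, so both of these points are active. For type 3 filters, $a+b$ then rises at rate at least $f_{12}+\theta-f_{134}-f_{34}>0$. Hence $t_e>t_{12}$.

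At $t_{12}$ we have $D=O(\xi)$ and $N[12]=\gamma+O(\xi)$. Thus $s(T_1+T_{134})+B=\gamma+O(\xi)$. The points $[1],[134],[12]$ have all been active so far, so (3) yields (1). ∎

### A.4 Termination when $q=0$

**Lemma A.1.** *Every regular run with $q=0$ reaches zero loss. From $t_0$ on, $U\le1+h$ and all $w$-filters have $b>0$.*

*Proof.* The only negative point is $[4]$, which does not move a $w$-filter with $b>0$. So after $t_0$, both $|a|$ and $b$ are nondecreasing for all $w$-filters. Also, $U$ rises only when $U<1$, so $U\le1+h$.

The $w$-filters' contribution to each output never decreases. It rises by at least $\frac38hf_A$ whenever a positive point $[A]$ is active, since all filters of at least one type respond to $[A]$. Each positive point is therefore active finitely often. After that, $U$ rises until $[4]$ is inactive. ∎

## Appendix B: Proof of Theorem 5.4

Up to $t_e$, the quantities $T_1,T_{12},T_{134}$ are $O(1)$. For the last one, this follows from $N[134]\ge T_{134}-U$. We may therefore replace $s$ and $\rho$ by $1/2$ in (1) and (5), at a cost of $O(\xi)$. In particular,
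$$B=2+\frac{2\Delta(\gamma-2)}{\gamma+2\Delta}+O(\xi)\ge2+\Delta.$$

For $t_{12}\le t\le\min\{t_1,t_e\}$, we have $N[1]\le\gamma+h$. By (3), we also have $T_1\ge(\gamma-2)T_{134}-O(\xi)$. Then (5) gives
$$T_{134}\le\frac{2\gamma-B}{\gamma-1}+O(\xi)\le2-\frac\Delta\gamma.$$

If $t_1<t_e$, put $A_1=T_{134}(t_1)$. For $t_1\le t\le t_e$,
$$N[134]\ge\gamma+\tfrac12(T_{134}-A_1)+\tfrac12T_{134}-1-O(\xi).$$
So $[134]$ can be active only when $T_{134}\le1+A_1/2+O(\xi)$. Combining the two periods, we obtain
$$T_{134}\le2-\frac{\Delta}{3\gamma}\qquad\text{for all }t_0\le t\le t_e.\tag{6}$$

If $t_e$ were finite, Lemma 5.3 and (6) would give $-a<2<b$ for every type 3 filter at $t_e$. This contradicts the definition of $t_e$. Hence $t_e=\infty$, and (4) proves the first claim.

If $q=0$, the run reaches zero loss by Lemma A.1. At that point $U\ge1$, and type 1 filters do not respond to $[34]$. By (6),
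$$N[34]=\tfrac12T_{134}-U+O(\xi)\le-\frac{\Delta}{6\gamma}+O(\xi)<0.\qquad∎$$

## Appendix C: Proof of Theorem 5.5

Put $E=1+s(\gamma-2)$ and $B_0=\gamma/E$. Then $B=B_0+O(\Delta)$. Since $3/8\le s\le5/8$, we have $8/5\le B_0<3$.

### C.1 Some Filter Is Unmasked

Consider an iteration $t_{12}\le t\le t_e$ with $\tau\le5/f_{134}$, and suppose that $[134]$ was active at all earlier iterations. Then $D$ and $T_{34}$ are $O(\xi)$, and $U=1+O(\xi)$. All type 3 filters were masked at $t-1$, so
$$T_{134}\le B_0+O(\Delta).\tag{7}$$
We claim that
$$N[134]\le\gamma-\varepsilon/\gamma.\tag{8}$$

*Case $\rho\ge1/2+\varepsilon$.* By (3), $T_1\le(\gamma-2)T_{134}+O(\xi)$. With (5) and (7),
$$N[134]\le(s\gamma+\rho)B_0-1+O(\Delta)=\gamma-\frac{2\rho-1}{E}+O(\Delta).$$
Since $E\le\gamma$, this gives (8) for small $c_1$.

*Case $\rho\le1/2-\varepsilon$.* We first show that
$$N[1]\le\gamma+\frac{(2s-1)B_0}{\gamma-1}+O(\Delta).\tag{9}$$
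This is immediate if $t<t_1$. Otherwise put $A_1=T_{134}(t_1)$. Equations (3) and (5) at $t_1$ give $s((\gamma-1)A_1+B_0)=\gamma+O(\Delta)$. Using $\gamma=EB_0$, we get
$$s(B_0-A_1)=\frac{(2s-1)B_0}{\gamma-1}+O(\Delta).$$
Since $N[1]=\gamma+s(T_{134}-A_1)+O(\xi)$, inequality (9) follows from (7).

Next, $\rho B_0-1=-(\gamma-1)(2s-1)/E$. By (5), (7) and (9),
$$N[134]\le\gamma-\frac{2s-1}{E}\Big(\gamma-1-\frac{\gamma}{\gamma-1}\Big)+O(\Delta).$$
The expression in parentheses is at least $\gamma-3$, which is at least $E$. Since $2s-1\ge2\varepsilon$, we again obtain (8).

By (8) and induction, $[134]$ stays active until iteration $t_e$ or time $5/f_{134}$, whichever comes first. In the second case $T_{134}$ would exceed 4, contradicting (7). Therefore $ht_e=O(1)$, and (8) holds at $t_e$.

### C.2 All Type 3 Filters Become Permanently Exposed

At $t_e$, the type 3 filters are within $O(\xi)$ of one another. Each therefore has $a+b\le O(\xi)$. Each also has $-a\ge T_{134}>h$.

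By (8), $[134]$ stays active for a further time $\varepsilon/(3\gamma)$. So does $[24]$ if it is in the sample, because $N[24]\ge\rho B-1-3h>-1/2$ at $t_e$. The point $[12]$ is inactive. During this period, $a+b$ falls at rate at least $f_{134}-\theta$ for every masked filter. As $\xi$ is a sufficiently small multiple of $\varepsilon$, every type 3 filter becomes exposed within time $O(\xi)$.

An exposed filter now stays exposed. Active positive points can only raise its $-a$. Negative points move its $b$ towards zero, so $\max\{|b|,h\}$ does not increase. Let $t_*$ be the first iteration after $t_0$ at which all type 3 filters are exposed. Then $ht_*=O(1)$.

### C.3 Finishing the Proof

*Case $q=0$.* By Lemma A.1, the run reaches zero loss. Only $[34]$ can be missing from the sample, so it remains to check this point.

Let $\bar A$ be the average of $-a$ over type 3 filters, and let $\bar b$ be the average of $b$ over type 1 filters. At $t_*$ we have $\bar b=O(\xi)<\bar A$, because $f_{234}=O(\xi)$. Afterwards only $[234]$ raises $\bar b$, and it raises $\bar A$ by the same amount. Hence at termination
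$$\gamma\le N[234]=\rho\bar A+s\bar b-U\le\bar A.$$
It follows that $N[34]=\rho\bar A-U\ge3-(1+h)>0$.

*Case $q=q_\gamma$.* The sample contains the whole support, so it suffices to prove termination. We work after $\max\{t_*,t_1\}$, when $[1]$ and $[12]$ are inactive.

The output $N[24]$ is the average of $|b|$ over $w$-filters, minus $U$. It does not fall in a step with no active negative point. Since $N[4]\le N[24]$, any other step starts with $N[24]>-1$. So $N[24]$ is bounded below.

Define
$$G=\frac1k\sum_{\text{type 3}}(-a-|b|).$$
The terms $|b|$ in this sum are bounded. Thus $G\to\infty$ if $[234]$ or $[134]$ is active infinitely often. Since $N[234]=N[24]+G$, the point $[234]$ is active only finitely often.

After its last active iteration, $\max\{b,h\}$ is nonincreasing for every $w$-filter. A type 1 filter satisfies $\max\{a,-b\}-|b|\ge-\sigma(b)$. Therefore $N[134]-N[24]-G$ is bounded below, and $[134]$ is also active only finitely often.

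From then on only negative points are active. The values $|b|$ of the $w$-filters stay bounded, and each active step raises $U$ by at least $h\min\{f_4,f_{24}\}$. So the run terminates. ∎

## Appendix D: Proofs for Section 5.3

**Proof of Theorems 5.6 and 5.7.** Note that $h\le\xi$, and that $\delta/(4M)\le\xi$ for $M\ge L$.

By Hoeffding's inequality, for $m\ge L$ some frequency deviates by more than $\xi$ with probability at most $14e^{-2m\xi^2}\le\delta/4$.

Each of the $4k$ initial coordinates is Gaussian with variance at most $h^2/(512k)$. So one of them exceeds $h/1000$ in absolute value with probability at most $8k\exp(-256k/10^6)$. For large $C$ and $k\ge C/\delta^2$, this is at most $\delta/8$.

*Narrow networks.* Let $C/\delta^2\le k\le K$, with $C\ge64$. Every atom of $\mathrm{Bin}(k,1/2)$ has mass at most $1/\sqrt k$. Hence
$$\Pr\big[|\rho-\tfrac12|<\varepsilon\big]\le\frac{2\varepsilon k+1}{\sqrt k}\le\frac\delta4+\frac\delta8.$$
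Chebyshev's inequality gives $\Pr[|\rho-\frac12|>\frac18]\le16/k\le\delta/8$. The failure probabilities sum to less than $\delta$, and Theorem 5.5 proves the first item of both theorems.

*Wide networks.* For $k\ge L$,
$$\Pr\big[|\rho-\tfrac12|>\xi\big]\le2e^{-2k\xi^2}\le\delta/4.$$
In Theorem 5.7, the point $[34]$ is sampled with probability at most $m\delta/(4M)\le\delta/4$. So in both settings, Theorem 5.4 applies with probability at least $1-\delta$.

For $q=q_\gamma$, the training points $[234]$ and $[24]$ have opposite labels and equal outputs from iteration $t_0\le1/c_\eta$ on. Each has probability at least $q_\gamma/2$, and at least one is misclassified. Before $t_0$ all training points are active, so the loss is never zero.

For $q=0$, the only misclassified point in the support is $[34]$, whose probability is $\delta/(8M)$. ∎

**Proof of Proposition 5.8.** As observed in [1], there are only 15 nonempty sets of patterns. A set with class-conditional probability at least $\ln(15/\delta)/m$ is absent from the sample with probability at most $\delta/15$. So with probability at least $1-\delta$, all such sets appear. A network with zero training loss can then err only on the remaining sets, whose total probability is at most $15\ln(15/\delta)/m$. ∎
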